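# Boosting without refitting for Cox and linear models with high dimensional covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Forward regression refits the whole model after each selection. Hong, Zheng and Li proposed a cheaper procedure for Cox models, which freezes the current fit as an offset and estimates one coefficient at a time. When variables may be revisited, this is componentwise boosting. Beyond incoherent and similarly special designs, it has been unclear whether boosting matches the guarantees of refitting methods, even in linear regression. We show that the step size decides the matter. Let $s$ be the number of active variables and $\delta$ the restricted isometry constant of the design. If $\delta$ is at most a small multiple of $(\ln\ln n)^{-1/2}$, boosting with step size $(\ln n)^{-5}$ and an EBIC stopping rule selects fewer than $s$ noise variables and has squared error of order $s\ln(np)/n$. This holds in linear models, and in Cox models with weak effects. With full steps, boosting can fail once $\delta$ reaches $13/\sqrt s$, and this threshold is sharp up to the constant. Even if the whole covariance matrix is this close to the identity, boosting can select every noise variable before the last active one, and its error at every iteration can exceed the optimal rate by a power of $n$.

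*Keywords:* Boosting, forward stagewise regression, matching pursuit, partial likelihood, restricted isometry, sure screening

## 1. Introduction

Survival studies that record molecular profiles have many more candidate predictors than patients. The analyst wants a short list of predictors and a fitted model, and sequential procedures deliver both. Forward regression and its relatives are well understood for linear models [2–5], and were extended to Cox models by Hong, Zheng and Li [1] and by Lin, Cheng and Ing [6]. These procedures refit all selected coefficients at each step. The score then vanishes on the selected variables, which limits the harm done by an early mistake.

In their concluding section, Hong, Zheng and Li [1] suggested dropping the refit and carrying the earlier estimates forward as an offset. They later studied this idea for generalized linear models [7]. If variables can be selected again and each update is multiplied by a step size $\nu$, the procedure is componentwise boosting [9, 10], versions of which are standard in survival analysis [11]. For least squares, $\nu=1$ gives matching pursuit [8] and $\nu\to0$ gives forward stagewise regression. Small steps have been recommended on empirical grounds since [9].

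The theory of boosting is much less complete than that of refitting methods. Bühlmann [10] proved consistency for prediction. Forward stagewise regression coincides with the Lasso under a positive cone condition, but not in general [12, 13]. Under incoherence, matching pursuit makes no false selection on noiseless data [14, 15]. In terms of the restricted isometry constant $\delta$ of [19], that argument requires $\delta\lesssim s^{-1/2}$. Under sparse eigenvalue conditions, Luo, Spindler and Kück [16] bounded the error of boosting by a fractional power of $s\ln p/n$, and approached the Lasso rate by changing the algorithm. On the negative side, Vogt [17] showed that the restricted nullspace property does not guarantee recovery by boosting, and Klusowski and Siegel [18] found the worst-case rate of matching pursuit over general dictionaries.

We prove two results. First, ordinary boosting with a small constant step attains the rate $s\ln(np)/n$ with fewer than $s$ false positives, under a condition on $\delta$ that does not involve $s$. To our knowledge this is the first optimal-rate guarantee for unmodified boosting under restricted isometry beyond $\delta\asymp s^{-1/2}$. Second, full-step boosting admits no such guarantee, whatever the stopping rule. Together the results give a rigorous reason to use small steps.

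Section 2 describes the procedure, Section 3 states the conditions and results, and Section 4 lists what remains open. The lemmas and all proofs are in the appendix.

## 2. Likelihood-based boosting with an offset

We observe independent subjects $i=1,\dots,n$ with covariates $\mathbf X_i\in\mathbb R^p$. In the Cox model, the survival time $T_i$ has hazard $\lambda_0(t)\exp(\beta_0^\top\mathbf X_i)$. We see $Y_i=\min(T_i,C_i,\tau)$, where $C_i$ is a censoring time, and whether $Y_i$ is a failure. Let $\mathcal D$ be the set of observed failures and $d=|\mathcal D|$. The log partial likelihood is
$$
\ell(\beta)=\sum_{i\in\mathcal D}\Big[\beta^\top\mathbf X_i-\ln\sum_{k:Y_k\ge Y_i}\exp(\beta^\top\mathbf X_k)\Big].
$$
In the linear model, $Y_i=\beta_0^\top\mathbf X_i+\epsilon_i$ with standard normal errors, $\ell(\beta)=-\frac12\sum_i(Y_i-\beta^\top\mathbf X_i)^2$, and $d=n$. In both models, $\mathcal M=\{j:\beta_{0j}\ne0\}$ has at most $s$ elements, where $1\le s\le n$.

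Let $\mathbf 1_j$ be the $j$th coordinate vector, and start from $\beta^0=0$. Given $\beta^t$, fit each variable with the current linear predictor as an offset:
$$
\hat x_j=\arg\max_x\ell(\beta^t+x\mathbf 1_j),\qquad \Delta_j=\ell(\beta^t+\hat x_j\mathbf 1_j)-\ell(\beta^t).
$$
Choose $j_t$ to maximize $\Delta_j$. Using the extended Bayesian information criterion (EBIC) penalty of [1], stop and report $\hat\beta=\beta^t$ if
$$
2\Delta_{j_t}\le\pi:=\ln d+2\eta\ln p. \tag{1}
$$
Otherwise set $\beta^{t+1}=\beta^t+\nu\hat x_{j_t}\mathbf 1_{j_t}$. Let $\hat{\mathcal M}$ be the set of variables updated before stopping.

The proposal in [1] takes $\nu=1$ and forbids revisits. Revisits are necessary even for noiseless least squares with three variables. Suppose the first variable has a small correlation $\theta$ with each of the other two, which are uncorrelated, and let $\beta_0=(1,\frac12,\theta^2/(2-2\theta^2))^\top$. Variables 1 and 2 enter first. The score of the active variable 3 is then exactly zero.

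## 3. Theoretical properties

We write $\|\cdot\|$ for the Euclidean and operator norms, and $U=\nabla\ell$, $\mathcal I=-\nabla^2\ell$. For a matrix $\Gamma$ with unit diagonal, the restricted isometry constant is
$$
\delta_\rho(\Gamma)=\max_{|S|\le\rho}\|\Gamma_{SS}-I\|.
$$
The letters $c$ and $C$ denote small and large positive constants that may change between occurrences. Throughout, $n,p\ge3$.

### 3.1. Regularity conditions

For the Cox model, let $\Sigma=\operatorname{cov}(\mathbf X)$. For the linear model in Theorem 1, the design is fixed and $\Sigma=n^{-1}\sum_i\mathbf X_i\mathbf X_i^\top$.

(A) $\Sigma$ has unit diagonal, $\delta_{2s}(\Sigma)\le\delta$, and $\|\beta_0\|\le n$.

(B) $\nu\le1/3$, $\ \delta^2\ln(1/\nu)\le c$, and $\nu\ln n\,\ln^3(s/\nu)\le c$.

(C) The subjects are identically distributed, $|X_{ij}|\le B$, and $C_i$ is independent of $(T_i,\mathbf X_i)$. Both $\Pr(Y_i=\tau)$ and $\Pr(i\in\mathcal D)$ are at least $\omega>0$.

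(D) $\sqrt s\,\|\beta_0\|+s\sqrt{\ln(np)/n}\le c\nu$.

Condition (A) is a sparse eigenvalue condition with eigenvalues near one. Condition (B) holds for large $n$ if $\nu=(\ln n)^{-5}$ and $\delta^2\ln\ln n\le c/5$, whatever the value of $s$. Conditions (C) and (D) concern only the Cox model. Condition (D) restricts attention to weak effects, for which the partial likelihood is nearly quadratic along the path. No marginal signal condition is imposed.

### 3.2. Main results

**Theorem 1 (small steps).** *Assume Conditions (A) and (B) in the linear model, or (A)–(D) in the Cox model. Let $\eta$ be a sufficiently large constant and $c$ a sufficiently small one. With probability at least $1-C/n-C/p$, the procedure stops within $C(s/\nu)\ln n$ steps, and*
$$
|\hat{\mathcal M}\setminus\mathcal M|<s,\qquad \|\hat\beta-\beta_0\|^2\le C\,\frac{s\ln(np)}n .
$$
*The constants depend only on $\eta$ and, in the Cox model, on $B$ and $\omega$.*

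When $p\ge\max(n,s^2)$, this is the minimax rate for the linear model [20]. It is also the rate of the Lasso in the Cox model [21]. An unselected variable has estimate zero, so screening follows at once.

**Corollary 1.** *If also $\min_{j\in\mathcal M}\beta_{0j}^2>Cs\ln(np)/n$, then with the same probability $\mathcal M\subset\hat{\mathcal M}$ and $|\hat{\mathcal M}|<2s$.*

The idea of the proof is to divide the estimation error by the current largest score. The rescaled error has a total kinetic energy of at most about one unit per active or selected variable. A noise variable enters with rescaled score $+1$, say. Its coefficient is not corrected until that score has swung to $-1$, and the swing costs about four units. Noise variables therefore cannot outnumber active ones.

The next result shows that full steps behave very differently.

**Theorem 2 (full steps).** *Let $\nu=1$ and $s=6K+1$, where $K$ is a sufficiently large power of two. Let $\mathbf X_i\sim N(0,\Sigma)$. Consider either the linear model, or the Cox model with $\lambda_0\equiv1$ and censoring only at $\tau=1$.*

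*(i) There are $a,c>0$ depending only on $s$ with the following property. For each large $n$, there are a dimension $p\asymp n^a$, a correlation matrix with $\|\Sigma-I\|\le13/\sqrt s$, and a vector $\beta_0$ with $s$ nonzero entries, each at least $n^{-0.35}$ in magnitude. If the procedure is run without stopping, then with probability tending to one the last of all $p$ variables to enter is active, and*
$$
\inf_{t\ge0}\|\beta^t-\beta_0\|^2\ge c\,p/n .
$$

*(ii) For every $\rho$, there are a fixed correlation matrix with $\delta_\rho(\Sigma)\le13/\sqrt s$ and a fixed $s$-sparse vector $b$ with the following property. If $\beta_0=n^{-1/3}b$, then for any fixed $\eta\ge0$, rule (1) gives $\Pr(\mathcal M\subset\hat{\mathcal M})\to0$.*

In part (i), even an oracle stopping time does no better, up to a constant, than fitting all $p$ variables. The order $s^{-1/2}$ is sharp by the classical argument of [14, 15]. If the error $e$ is supported on $\mathcal M$, the noiseless score is at most $\delta_{s+1}\|e\|$ off $\mathcal M$, and at least $(1-\delta_{s+1})\|e\|/\sqrt s$ somewhere on $\mathcal M$. Hence no false selection occurs when $\delta_{s+1}<1/(1+\sqrt s)$.

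Both phenomena are already present without noise.

**Corollary 2.** *Consider noiseless least squares with $s=6K+1$ as above.*

*(i) For every $\rho$, there is a design with $\delta_\rho\le13/\sqrt s$ on which matching pursuit reaches zero residual without selecting one of the active variables.*

*(ii) There is a problem on which boosting with $\nu=1$ selects more than $2^K$ variables before it has found all of $\mathcal M$, whereas boosting with $\nu=K^{-3}$ selects fewer than $2s$.*

## 4. Concluding remarks

On nearly orthogonal designs, the offset procedure of [1] can replace refitting without loss in rate, provided that variables are revisited and the steps are small.

Three questions remain. Theorem 2 treats $\nu=1$, and we have no lower bound for fixed $\nu\in(0,1)$. We have not determined whether the factor $\ln(1/\nu)$ in Condition (B) is necessary, and Theorem 1 does not cover designs whose sparse eigenvalues are merely bounded. Finally, removing Condition (D) would require an analysis of the early part of the Cox path, where the information matrix still changes.

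## Appendix

### Preliminary lemmas

The first two lemmas are deterministic. Let $\Gamma$ be positive semidefinite with unit diagonal, and write $\|v\|_\Gamma^2=v^\top\Gamma v$. For a target $\beta_0$ and a noise vector $\xi$, define the score and its level by
$$
g^t=\Gamma(\beta_0-\beta^t)+\xi,\qquad\gamma_t=\|g^t\|_\infty .
$$
A *$\nu$-run* is a finite sequence starting at $\beta^0=0$ in which step $t$ adds $x_t=\theta_tg^t_{j_t}$ to coordinate $j_t$, where
$$
|g^t_{j_t}|\ge(1-\nu)\gamma_t,\qquad \nu/2\le\theta_t\le2\nu .
$$
A *full step* at $j$ adds $g_j^t$ to coordinate $j$.

**Lemma 1.** *There are absolute constants $c_1$ and $C$ with the following property. Suppose that $\delta_{2s}(\Gamma)\le\delta$, $\nu\le1/3$, $\lambda>0$, $R\ge3$, $\gamma_0\le R\lambda$, and*
$$
\delta^2\ln(1/\nu)\le c_1,\qquad \nu\ln R\,\ln^3(s/\nu)\le c_1,\qquad \max_{|S|\le2s}\|\xi_S\|\le c_1\lambda\sqrt s .
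$$
*Then any $\nu$-run whose steps all have $\gamma_t>\lambda$ selects fewer than $s$ indices outside $\mathcal M$ and has at most $C(s/\nu)\ln(sR)$ steps. All its iterates satisfy*
$$
\|\beta^t-\beta_0\|\le C\{\lambda\sqrt s+\min(\gamma_t\sqrt s,\|\beta_0\|)\}.
$$

**Lemma 2.** *Let $K$ be a sufficiently large power of two, $\varepsilon=K^{-2K}$, $G\ge1$, and $0\le u\le\varepsilon^G/G$. There exist a correlation matrix $\Gamma$ of order $6K(2^G-1)+G$, a set $\mathcal L$ of $G$ indices, and a vector $y$ with the following properties.*

*(i) The vector $y$ vanishes on $\mathcal L$ and has $6K$ nonzero entries, with magnitudes in $[1/K,1]$.*

*(ii) $\|\Gamma-I\|\le4/\sqrt K$, the absolute row sums of $\Gamma$ are at most $10$, and each column has at most one nonzero entry in the rows $\mathcal L$.*

*(iii) For $\xi=0$ and the target $y+u\sum_{j\in\mathcal L}\mathbf 1_j$, there is a finite list of index sets such that full steps on these sets in turn, in any order within each set, end exactly at the target. Each index occurs between $1$ and $K+3$ times.*

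*(iv) Before each of these steps, every index $j$ still waiting in the current set has $|g_j^t|\ge\gamma_t/2\ge2\varepsilon^G$. It also has $|g_j^t|\ge|g_i^t|+\varepsilon^G$ for every index $i$ that is not waiting. Moreover, $\sum_{i\in\mathcal L}|g_i^t|\le3\gamma_t$.*

**Lemma 3.** *In the Cox model, suppose all $|X_{ij}|\le B$, and put $\kappa=\exp(2B\|v\|_1)$. For all $\beta$ and $v$,*
$$
\kappa^{-1}\mathcal I(\beta)\preceq\mathcal I(\beta+v)\preceq\kappa\,\mathcal I(\beta),\qquad
\|U(\beta+v)-U(\beta)+\mathcal I(\beta)v\|_\infty\le B\kappa\, v^\top\mathcal I(\beta)v .
$$

### Proofs of the main results

**Proof of Theorem 1.** In the linear model, the procedure is a $\nu$-run with $\Gamma=\Sigma$ and $\xi=U(\beta_0)/n$. It stops when $\gamma_t\le\lambda=\sqrt{\pi/n}$. With probability at least $1-2/p$, we have $\|\xi\|_\infty\le2\sqrt{\ln p/n}$. For large $\eta$, Lemma 1 applies with $R=n^3$.

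For the Cox model, we first bound the information and the score. The matrix $\mathcal I(0)$ is a sum of $d$ empirical covariance matrices over risk sets. Apply the uniform deviation bound for bounded Vapnik–Chervonenkis classes [22, Section 2.14] to $1(Y\ge t)f(\mathbf X)$, with $f\in\{1,X_j,X_jX_k\}$. With probability at least $1-C/n$, we get $d\ge\omega n/2$, and each of these matrices is entrywise within $C\sqrt{\ln(np)/n}$ of the corresponding $\operatorname{cov}(\mathbf X\mid Y\ge t)$.

By (C) and (D), the cumulative baseline hazard at $\tau$ is bounded. Hence the law of $\mathbf X$ given $Y\ge t$ has density $1+O(\|\beta_0\|_1)$ with respect to the law of $\mathbf X$. By (D) and Lemma 3, every block of $\mathcal I(\beta_0)/d$ of order $2s$ is therefore within $Cc\nu$ of the same block of $\Sigma$.

Each $U_j(\beta_0)$ is a martingale over the ordered failures, with at most $n$ increments bounded by $2B$. Azuma's inequality gives $\|U(\beta_0)\|_\infty\le C\sqrt{n\ln p}$ with probability at least $1-2/p$.

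The procedure is equivariant under rescaling of covariates. Rescale them, by factors bounded above and below, so that $\Gamma=\mathcal I(\beta_0)/n$ has unit diagonal. Put $\xi=U(\beta_0)/n$ and $\lambda=\frac12\sqrt{\pi/n}$. The hypotheses of Lemma 1 hold with $\delta+\nu$ in place of $\delta$ and $R=n^3$.

Suppose that the steps before time $t$ form a $\nu$-run at levels above $\lambda$, and let $v=\beta^t-\beta_0$. Lemma 1 and (D) give
$$
\|v\|_1\le\sqrt{2s}\,\|v\|\le Cc\nu,\qquad \gamma_t\le Cc\nu,\qquad \|v\|^2\le Cc\nu(\gamma_t+\lambda).
$$
By Lemma 3, $\|U(\beta^t)/n-g^t\|_\infty\le Cc\nu(\gamma_t+\lambda)$. Also $\mathcal I_{jj}(\beta^t+x\mathbf 1_j)=n\{1+O(c\nu)\}$ for $|x|\le2|U_j(\beta^t)|/n$. Hence, uniformly in $j$,
$$
|\hat x_j-g_j^t|+\big|\sqrt{2\Delta_j/n}-|g_j^t|\big|\le Cc\nu(\gamma_t+\lambda).
$$
For small $c$, if the procedure continues, then $\gamma_t>\lambda$ and the next step extends the $\nu$-run. If it stops, then $\gamma_t\le3\lambda$. Induction and Lemma 1 finish the proof. □

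**Proof of Theorem 2.** *Part (i).* Apply Lemma 2 with $u=0$ and $G=\lfloor\ln n/\{100\ln(1/\varepsilon)\}\rfloor$. Append an independent variable $z$ with coefficient $\varepsilon^G$, and call the resulting matrix and vector $\Sigma$ and $b$. Append $\{z\}$ to the list of sets. The gap $\varepsilon^G$ between waiting indices and all others is preserved.

Put $\beta_0=n^{-1/3}b$. Then $\varepsilon^G\ge n^{-0.01}$, and $p\asymp n^a$ with $a=\ln2/(200K\ln K)<0.001$.

Let $\xi=U(\beta_0)/d$. We claim that, with probability tending to one, $d\asymp n$ and
$$
\sup_{\|\beta\|_1\le n^{-0.3}}\max_{j,k}|\mathcal I_{jk}(\beta)/d-\Sigma_{jk}|\le n^{-1/4},\qquad cp/n\le\|\xi\|^2\le n^{-0.98}. \tag{2}
$$
For the linear model these are elementary Gaussian bounds.

For the Cox model, $\operatorname{cov}(\mathbf X\mid Y\ge t)=\Sigma+O(n^{-1/3})$ entrywise. Each risk-set average used in the preceding proof has expected squared uniform deviation $O(1/n)$ [22, Theorem 2.14.1]. Markov's inequality and Lemma 3, with $B=\ln n$, give the first bound in (2). The martingale property gives $\mathrm E\|U(\beta_0)\|^2\le np$, and hence the last bound.

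For the remaining bound, write $U(\beta_0)=\sum_iw_i\mathbf X_i$. The residuals $w_i$ depend only on the outcomes and the linear predictors. A positive fraction of subjects survive to $\tau$, and these have $w_i\le-(1-o(1))d/n$. Thus $\sum_iw_i^2\ge cn$. Given the outcomes and linear predictors, $U(\beta_0)$ is Gaussian, with $p-1$ covariance eigenvalues at least $cn$. This proves (2).

By (2), whenever $\|\beta^t\|_1\le n^{-0.32}$,
$$
\hat x_j=g_j^t+O(n^{-0.57}),\qquad \sqrt{2\Delta_j/d}=|g_j^t|+O(n^{-0.57}),
$$
where $g^t=\Sigma(\beta_0-\beta^t)+\xi$. For a given sequence of indices, full steps are linear in the target and the noise. Their noiseless part acts on the error as a $\Sigma$-orthogonal projection. The list has at most $(K+3)p$ steps, so along it
$$
\beta_0-\beta^t=n^{-1/3}e_b^t+e_\xi^t+O(n^{-0.55}) \tag{3}
$$
in Euclidean norm. Here $e_b^t$ is the error of the noiseless run with target $b$, and $e_\xi^t$ is the error of the run with target $0$ and noise $\xi$. Both use the indices chosen by the procedure.

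The second run decreases $Q(e)=e^\top\Sigma e/2+\xi^\top e$ from zero, so $\|e_\xi^t\|\le C\|\xi\|\le Cn^{-0.49}$. This is much smaller than the gap $n^{-1/3}\varepsilon^G\ge n^{-0.35}$. By induction, the procedure follows the list and keeps $\|\beta^t\|_1\le n^{-0.32}$. In particular, $z$ enters last, and until then the error is at least $n^{-0.35}\ge\sqrt{p/n}$.

It remains to treat the end $t^*$ of the list and all later times. Let $x_t$ be the steps of the noise run, and let $V_i$ be the sum of $|x_t|$ over its steps at index $i$. At the first visit to $j$, we have $\xi_j=x_t-(\Sigma e_\xi^t)_j$, so $|\xi_j|\le\sum_i|\Sigma_{ji}|V_i$. Lemma 2 then gives
$$
\|\xi\|^2\le100\|V\|^2\le100(K+3)\sum_tx_t^2=-200(K+3)\,Q(e_\xi^{t^*}).
$$
Since $e_b^{t^*}=0$, (2) and (3) imply $\ell(\beta^{t^*})-\ell(\beta_0)\ge cd\|\xi\|^2$. The likelihood never decreases and is concave. So for every $t\ge t^*$,
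$$
cd\|\xi\|^2\le\ell(\beta^t)-\ell(\beta_0)\le d\,\|\xi\|\,\|\beta^t-\beta_0\|.
$$
Together with (2), this proves (i).

*Part (ii).* Apply Lemma 2 with $G=\rho K$ and $u=\varepsilon^G/G$. Append the variable $X_z=G^{-1/2}\sum_{j\in\mathcal L}X_j$. It has variance one, and its correlation with each other variable is at most $G^{-1/2}$ in magnitude. Hence $\delta_\rho(\Sigma)\le5/\sqrt K\le13/\sqrt s$.

Let $b$ equal $y$ on the original variables and $u\sqrt G$ at $z$. Its linear predictor is that of the target in Lemma 2(iii). Along the list, the noiseless score of $z$ is at most $3\gamma_t/\sqrt G\le\gamma_t/4$. The induction above therefore applies, and $z$ is not selected.

Now $p$ is fixed, so $\|\xi\|=O_P(n^{-1/2})$. At the end of the list, (3) gives $\max_j\Delta_j=O_P(1)$. Since $\ln d\to\infty$, rule (1) has stopped by then with probability tending to one. □

**Proof of Corollary 2.** Part (i) is the noiseless form of the last construction. For (ii), use the construction of Theorem 2(i) with $G=K$ and target $b$. Full steps select all $p>2^K+1$ variables, with $z$ last. Lemma 1 applies with $\nu=K^{-3}$, $\delta=4/\sqrt K$, $\lambda=\varepsilon^{2K}$ and $\ln R=O(K^2\ln K)$. When the level reaches $\lambda$, the error is below the smallest nonzero coefficient $\varepsilon^K$, so all of $\mathcal M$ has been selected. □

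### Proofs of the lemmas

**Proof of Lemma 1.** Suppose that $s$ indices outside $\mathcal M$ are selected. Cut the run just after the $s$th of them enters. Call these indices $F$, and put $A=\mathcal M\cup F$.

Restrict all vectors, matrices and levels to $A$. The run is still a $\nu$-run, and its levels exceed $\lambda/2$. Continue it indefinitely within $A$, by exact greedy steps with $\theta_t=\nu$. Put
$$
\beta^*=\beta_0+\Gamma^{-1}\xi,\qquad e^t=\beta^*-\beta^t,\qquad T=\ln R,\qquad J=\ln(s/\nu).
$$
Then $g^t=\Gamma e^t$. For every vector $w$,
$$
\|e^{t+1}-w\|_\Gamma^2-\|e^t-w\|_\Gamma^2
=x_t^2-2x_t\{g^t_{j_t}-(\Gamma w)_{j_t}\}
\le2|x_t|\{\|\Gamma w\|_\infty-(1-2\nu)\gamma_t\}. \tag{4}
$$
This is the Fejér property of relaxation methods [23]. Taking $w=0$ shows that each step multiplies $\|e^t\|_\Gamma^2$ by at most $1-c\nu/s$.

Let $q=\exp(-\nu)$ and $\lambda_k=q^k\gamma_0$. Let $t_k$ be the first time at which $\gamma_t\le\lambda_k$. Call the steps $t_k\le t<t_{k+1}$ *period $k$*. They have $\gamma_t>q\lambda_k$. Define
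$$
z^k=e^{t_k}/\lambda_k,\qquad h^k=(\Gamma-I)z^k,\qquad\Phi_k=\|z^k\|_\Gamma^2 .
$$
Since $\|\Gamma z^k\|_\infty\le1$, we have $\Phi_k\le\bar\Phi:=2s/(1-\delta)$.

Let $N_0$ be the first $k$ with $\lambda_k\le\lambda/2$. Then $\lambda_{N_0}\ge\lambda/4$, $\nu N_0\le2T$, and all of $F$ enters before $t_{N_0}$. Let $H$ be the smallest power of two with $\exp(\nu H)\ge8/\nu$, and put $N=N_0+H$.

*Step 1: an energy bound.* Put $\mu=1-3\nu$. Apply (4) throughout period $k$ with $w=\mu\lambda_kz^i$. For all $i$ and $k$, this gives
$$
\|qz^{k+1}-\mu z^i\|_\Gamma\le\|z^k-\mu z^i\|_\Gamma .
$$
Expand both squares, and use
$$
1-\mu=q(q-\mu)+\mu(1-q)+(1-q)(1+q-2\mu).
$$
With $\alpha=q(q-\mu)/\mu\in[0,4\nu]$, we obtain
$$
q\|z^{k+1}-z^i\|_\Gamma^2\le\|z^k-z^i\|_\Gamma^2+(1-q)(\Phi_k-\Phi_i)+\alpha(\Phi_k-\Phi_{k+1})+7\nu^2\bar\Phi .
$$
Define $\Omega_r=\sum_{i=0}^{N-r}\|z^{i+r}-z^i\|_\Gamma^2$. Set $k=i+r$ and sum over $i<N-r$. The differences of $\Phi$ telescope, and $\nu N\le CTJ$, so
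$$
q\Omega_{r+1}\le\Omega_r+\nu r\bar\Phi+C\nu TJs .
$$
Since $\Omega_0=0$,
$$
\Omega_r\le r\exp(\nu r)\,\{\nu r\bar\Phi/2+C\nu TJs\}. \tag{5}
$$
The sequence $\sqrt{\Omega_r}$ is subadditive. Using (5) for $r\le1/\nu$ and subadditivity beyond, we get, for all powers of two $r\le H$,
$$
\Omega_r\le Cr(\nu r+\nu TJ)s. \tag{6}
$$

*Step 2: oscillation across periods.* For a real sequence $f$ on $\{0,\dots,N\}$, let $\Omega_r(f)=\sum_i(f_{i+r}-f_i)^2$. For a power of two $L\le H$, let $\operatorname{osc}_Lf$ be the maximum of $|f_k-f_{k'}|$ over $k,k'\le N_0$ with $|k-k'|\le L$. Then
$$
\operatorname{osc}_Lf\le2\sum_{r=1,2,4,\dots,L}\{\Omega_r(f)/r\}^{1/2}.
$$
Indeed, the averages of $f$ over $[k,k+r)$ and $[k,k+2r)$ differ by at most $\frac12\{\Omega_r(f)/r\}^{1/2}$. The averages over $[k,k+L)$ and $[k',k'+L)$ differ by at most $\{\Omega_{|k-k'|}(f)/L\}^{1/2}$, and we expand $|k-k'|$ in binary.

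Minkowski's inequality and (6) now give
$$
\sum_j(\operatorname{osc}_Lz_j)^2\le C(\nu L+\nu TJ^3)s,\qquad
\sum_j(\operatorname{osc}_Hh_j)^2\le C\delta^2\ln(1/\nu)\,s. \tag{7}
$$

*Step 3: oscillation within periods.* Let period $k$ have $n_k$ steps. Each has $|x_t|\ge\nu\lambda_k/3$ and, by (4), lowers $\|e^t\|_\Gamma^2$ by at least $\lambda_k|x_t|$. Hence $\sum|x_t|\le3s\lambda_k$ over the period, and $n_k\le3(\Phi_k-q^2\Phi_{k+1})/\nu$. It follows that
$$
n_k\le Cs/\nu,\qquad\sum_{k<N_0}n_k\le CsT/\nu .
$$

We next bound how far $\gamma_t$ can rise above $\lambda_k$. For $v\ge\lambda_k$, let $V(v)$ be the sum of $|x_t|$ over the steps of the period with $\gamma_t>v$. A maximal stretch of such steps starts at a time $t'>t_k$, and $\gamma_{t'}\le(1+2\nu)v$.

Sum (4) over the stretch with $w=e^{t'}$. This shows that the $|x_t|$-weighted mean of $\gamma_t$ there is at most $(1+5\nu)v$. By Markov's inequality, $V((1+10\nu)v)\le V(v)/2$. A nonzero value of $V$ lies between $\nu\lambda_k/3$ and $3s\lambda_k$. Thus $\gamma_t\le(1+C\nu J)\lambda_k$ throughout the period.

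Another application of (4) yields
$$
\|g^{t''}-g^{t'}\|^2\le C\nu^2J\lambda_k^2\,(t''-t'),\qquad t_k\le t'<t''\le t_{k+1}.
$$
Now use the Rademacher–Menshov argument. Write $[t_k,t)$ as a union of at most $CJ$ dyadic intervals of distinct lengths, apply the Cauchy–Schwarz inequality, and sum over all dyadic intervals. This gives
$$
\sum_{k<N_0}\sum_j\max_{t_k\le t\le t_{k+1}}\frac{(g_j^t-g_j^{t_k})^2}{\lambda_k^2}\le C\nu^2J^3\sum_{k<N_0}n_k\le C\nu TJ^3s. \tag{8}
$$

*Step 4: the cost of a false selection.* Fix a small absolute constant $a_0$, and then take $c_1$ much smaller. Choose a power of two $L$ with $a:=\nu L\in[a_0/2,a_0]$. By (7), (8), the bound on $\xi$, and $\|h^{N_0}\|^2\le C\delta^2s$, at least $3s/4$ indices $j\in F$ satisfy all of the following:
$$
|\beta_j^*|\le\lambda/400,\qquad |h_j^{N_0}|\le1/2,\qquad \operatorname{osc}_Hh_j\le0.01,\qquad\operatorname{osc}_Lz_j\le0.01,
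$$
$$
|g_j^t-g_j^{t_k}|\le0.01\lambda_k\quad\text{throughout every period }k<N_0 .
$$

Fix such a $j$. Suppose that it enters in period $k$, with a positive step; the other sign is symmetric. Then $|z_j^k|\le0.01$ and $(\Gamma z^k)_j\ge0.98$, so $h_j^k\ge0.97$. The bounds on $h_j$ force $k+H<N_0$, and $h_j^i\ge0.96$ for $k\le i\le k+H$.

In particular, $\nu\lambda_k\ge\nu\exp(\nu H)\lambda/4\ge2\lambda$. The entry step therefore leaves $e_j\le-\nu\lambda_k/4$.

A negative step at $j$ in a period $i\in[k,k+H]$ requires $(\Gamma z^i)_j\le-0.98$, and hence $z_j^i\le-1.94$. Put $y_i=-z_j^i$, and let $k^*$ be the first $i>k$ with $y_i\ge1.9$. Until period $\min(k^*,k+H)$, the coordinate $e_j$ cannot increase. Since $\nu\exp(\nu H)/4\ge2$, it follows that $k^*\le k+H$ and
$$
y_{i+1}\ge\exp(\nu)\,y_i>0\qquad(k<i<k^*).
$$
Consequently $(y_{i+L}-y_i)^2\ge\tanh(a/2)\,(y_{i+L}^2-y_i^2)$ for $k<i\le k^*-L$.

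Among $y_{k+1},\dots,y_{k^*}$, the first $L$ values are at most $0.02$ and the last $L$ are at least $1.89$. Summing over $i$ gives $\Omega_L(z_j)\ge1.7aL$. Summing over the $3s/4$ indices and comparing with (5),
$$
1.275\,aLs\le\sum_j\Omega_L(z_j)\le\frac{\Omega_L}{1-\delta}\le1.1\,aLs .
$$
This contradiction shows that fewer than $s$ false indices are selected.

Finally, let $A$ consist of $\mathcal M$ and all selected indices, so that $|A|<2s$. The geometric decrease of $\|e^t\|_\Gamma$ bounds the number of steps and gives $\|\beta^t-\beta_0\|\le C(\|\beta_0\|+\lambda\sqrt s)$. The identity $\Gamma_{AA}(\beta_0-\beta^t)_A=g_A^t-\xi_A$ gives the other error bound. □

**Proof of Lemma 2.** As in lower bounds for general dictionaries [18], we prescribe the path and then solve for the design. One generation of variables passes through many orthogonal error patterns. These patterns trigger false selections, which become a new generation twice as large.

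Put $q=K^{-1/3}$, $\chi=1-q/4$ and $E=\Gamma-I$. Let $e$ be the target minus the current iterate. Call $(Ee)_j$ the *field* at $j$, so that the score is the error plus the field.

To *fire* a set of mutually uncorrelated indices is to take a full step at each of them. This replaces their errors by minus their fields. During the firing, the score of such an index is constant until its step and zero afterwards. A quantity is *negligible* if it is $O(K^{-K/2})$. All $O(\cdot)$ constants below are absolute.

*Step 1: the indices.* Generation $r=1,\dots,G$ consists of one *leaf* and three *registers*, numbered $0,1,2$. The leaves form $\mathcal L$. Each register has $m=2^rK$ indices, divided into $K$ equal cells. We suppress the dependence on $r$ where possible.

Using a Hadamard matrix, choose orthogonal vectors $h_0,\dots,h_{3K-1}$. The vector $h_l$ is supported on register $l\bmod3$, takes values $\pm1$ there, and is constant on cells. Put $h_l=0$ for $l\ge3K$, and
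$$
\lambda_l=\varepsilon^{r-1}q^l,\qquad y_r=\lambda_0h_0+\lambda_1h_1+\lambda_2h_2,\qquad y=y_1 .
$$
Note that $u\le\varepsilon^r\le K^{-K}\lambda_l$ for $l\le3K$.

For $r<G$, partition the registers of generation $r+1$ into sets $D_k$, $0\le k<3K/4$. Each consists of four cells of one register, so $|D_k|=8m/K$. Let $\sigma_k$ be a $\pm1$ vector on $D_k$ that sums to zero on each cell. For every $r$, let $D_{3K/4}$ be the leaf of generation $r$, with $\sigma_{3K/4}$ its indicator. All other $D_k$ are empty.

We take $E=\sum_r(M_r+N_r+N_r^\top)$, where
$$
N_r=\frac1m\sum_k\Big\{\chi\,\sigma_k\big(h_{3k}+\tfrac12h_{3k+1}\big)^\top+\psi_kh_{3k+3}^\top\Big\}.
$$
The vector $\psi_k$ will be supported on $D_k$, constant on cells, negligible in sup norm, and zero for the leaf. The symmetric matrix $M_r$ will act on the cell-constant vectors of generation $r$ and vanish on their orthogonal complement. It will have no nonzero entries within a register, and will satisfy
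$$
\|M_r\|\le22q^2,\qquad\text{hence}\qquad\|M_r\|_{\infty\to\infty}\le22q^2\sqrt{3K}=O(K^{-1/6}). \tag{9}
$$

*Step 2: the path.* For $r=1,\dots,G$ and $k=0,\dots,K-1$, fire the following six sets in order, omitting empty ones:
$$
D_k,\quad\text{register }0,\quad D_k,\quad\text{register }1,\quad D_k,\quad\text{register }2 .
$$
We require three things.

- Stage $r$ begins with error $y_r$ on the registers of generation $r$, error $u$ on the leaves of generations $r,\dots,G$, and zero error elsewhere.
- Register firing number $l=0,\dots,3K-1$ replaces $\lambda_lh_l$ by $\lambda_{l+3}h_{l+3}$.
- The third firing of $D_k$ leaves the restriction of $y_{r+1}$ on $D_k$, or zero on the leaf.

We choose $\psi_k$ and $M_r$ to achieve this, working backwards from $r=G$.

Let $f_k$ be the field on $D_k$ coming from generation $r+1$ itself. It arises from the already filled sets $D_{k'}$, $k'<k$, and from that generation's leaf. It is constant on cells, and $\|f_k\|_\infty\le2\varepsilon^r$. Put $f_k=0$ when $D_k$ is a leaf. With $\lambda=\lambda_{3k}$, the three firings of $D_k$ leave the errors
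$$
-\chi(1+q/2)\lambda\sigma_k-f_k,\qquad
-\chi(q/2)\lambda\sigma_k-q^3\lambda\psi_k-f_k,\qquad
-q^3\lambda\psi_k-f_k. \tag{10}
$$
Equating the last to its required value determines $\psi_k$, with $\|\psi_k\|_\infty\le3K^{-K}$.

Let $\phi_l$ be the field that all the sets $D_k$ exert on the register being fired at firing $l$. It is now determined and is constant on cells. It vanishes for register 2. By (10),
$$
\phi_l/\lambda_l=-\zeta_lh_l+\text{negligible},\qquad0\le\zeta_l\le9/K .
$$
Put $w_l=-q^2h_{l+3}-\phi_l/\lambda_{l+1}$. The requirement at firing $l$ is that $M_r(h_{l+1}+qh_{l+2})$, restricted to register $l\bmod3$, equal $w_l$. For $l=3K-1$, both sides vanish.

Write $M_r=W+W^\top$, where $W$ maps register $i+1$ to register $i$ modulo 3 and acts on cell-constant vectors. It suffices to solve
$$
W=\frac1m\sum_{l=0}^{3K-2}(w_l-qW^\top h_{l+2})\,h_{l+1}^\top .
$$
The right side preserves this class of matrices and is a contraction in operator norm with constant $q$. Its value at $W=0$ has norm at most $q^2+9/(Kq)=10q^2$, up to a negligible term. The fixed point therefore satisfies (9).

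This proves (i) and (iii). All the vectors $\sigma_k$ and $h_l$, over all generations, are orthogonal. Hence the terms of $E$ containing $\chi$ have total norm at most $\sqrt{10/K}$, and (9) gives $\|E\|\le4/\sqrt K$. The absolute row sums of $\Gamma$ are at most $1+3/2+6+o(1)$. Each leaf is correlated only with registers of its own generation. This proves (ii).

*Step 3: the path is greedy.* Assign to the six phases of a cycle the nominal levels
$$
\Lambda=\chi(1+q/2)\lambda,\quad\lambda,\quad\chi\lambda,\quad q\lambda,\quad\chi q\lambda/2,\quad q^2\lambda .
$$
The score of a waiting index is its old error minus its new error. Its magnitude is therefore within $2q^3\Lambda$ of $\Lambda$. All errors are at most $2\Lambda$ in magnitude. We show that every index that is not waiting has score at most $(1-q/6)\Lambda$ in magnitude. Negligible multiples of $\Lambda$ are omitted.

(a) *Registers of generation $r$.* Their fields are $O(K^{-1/6})\Lambda$, by (9) and $|D_k|/m\le8/K$. Indices that are not waiting have errors $O(q)\Lambda$, except for register 0 in phase 1. There the score differs by $O(\lambda/K)$ from its value at the start of phase 2. It is thus at most $\{1+O(q^3)\}\lambda$, whereas $\Lambda\ge(1+q/5)\lambda$.

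(b) *The current set $D_k$.* Its scores are zero at the start of phases 2, 4 and 6. By the form of $N_r$, they change by at most $\chi(1+q^3)\Lambda$ during such a phase.

(c) *Other sets $D_{k'}$.* Their errors are negligible, and their fields from generation $r+1$ are $O(K^{-1/6})\Lambda$. Two distinct patterns on one register agree on exactly half of it. Their inner product over any subset is therefore at most $m/2$ in magnitude. Hence the field from generation $r$ is at most $\{1/2+O(q)\}\Lambda$, whatever the order of steps within a register.

(d) *Later indices.* Their errors are at most $u$, and their fields are $O(\Lambda/K)$.

(e) *Earlier generations.* Their errors are zero, and only the registers of generation $r-1$ have a field. Errors that are constant on cells are orthogonal to the vectors $\sigma$, so only a partly fired register contributes. On each of its cells, the error takes two values differing by at most $(1+q^3)\Lambda$. Any partial sum of $\sigma$ over a cell is at most half the cell size. The field is therefore at most $\{\chi/(m/2)\}(m/2)(1+q^3)\Lambda=\chi(1+q^3)\Lambda$.

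For large $K$, each of these bounds is below $(1-q/6)\Lambda$. Since $\Lambda\ge K^K\varepsilon^G$, the required gap follows. Apart from the leaves of generations $r$ and $r+1$, every leaf has score $0$ or $u$, and $Gu\le\gamma_t$. This proves (iv). □

**Proof of Lemma 3.** The argument is standard; compare [21]. The matrix $\mathcal I(\beta)$ is a sum of weighted covariance matrices over risk sets. Replacing $\beta$ by $\beta+v$ changes each normalized weight by a factor in $[\kappa^{-1},\kappa]$. A variance is a minimum of weighted sums of squares, which gives the first claim. The second derivative of $U_j$ in direction $v$ is a sum of third central moments, and is at most $2B\,v^\top\mathcal Iv$ in magnitude. Taylor's formula gives the second claim. □
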